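# Networks of Hebbian networks: *less is enough*

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hopfield networks that store the same patterns and repel one another can split a mixture of patterns into its components. Agliari, Alessandrelli, Barra, Centonze and Ricci-Tersenghi explained this by computing a replica-symmetric free energy and locating numerically a region where the mixture is unstable and the disentangled state is stable. We give short proofs of both results. At low load the free energy follows from completing a square. At high load, under the same replica-symmetry hypothesis, it follows from one matrix identity, which also corrects the published expression. The disentangling region follows from a bound on the smallest local field and two scalar inequalities. This argument covers every odd number of layers and also proves convergence to the disentangled state.

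## 1 Introduction

Anderson's observation that an assembly can do what its parts cannot [1] has a clean illustration in associative memory. For one Hopfield network [2], the majority vote of several stored patterns is a spurious state, that is, a retrieval error. Agliari, Alessandrelli, Barra, Centonze and Ricci-Tersenghi [3] found that $L$ mutually repelling networks can take this state as input and return its $L$ components, one per network.

Their paper has no numbered theorem. Its main result consists of two statements.

1. *Stationary states* [3, Sec. 3]. Under replica symmetry (RS), the free energy has an explicit expression whose order parameters solve self-consistency equations.
2. *Disentanglement* [3, Sec. 4.2]. At low load and for $L=3$, there is a non-empty region of parameters where the mixture solution is unstable and the disentangled solution is stable.

We prove both. At low load, where all the finite-temperature phase boundaries of [3] are computed, we need no interpolation, replicas or Gaussian transforms. At high load we keep an interpolation, but it uses one Gaussian transform instead of two, and the self-consistency equations are read off its endpoint without any extremization. For the second statement we neither solve these equations nor diagonalize a Hessian. We compare the smallest local field of the two states.

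The high-load statement needs two qualifications. It is conditional on RS, as it is in [3]. Also, the expression printed there is incorrect at positive load, so we prove the corrected one and identify the difference.

Several ingredients are classical. The low-load argument is the Gibbs–Bogoliubov inequality; see [4] for the rigorous theory of one network. Amit, Gutfreund and Sompolinsky [5] found the RS solution of one network and showed that its mixtures lose stability before its pure states do. The sum rule follows Guerra [6], Barra, Genovese and Guerra [7], and [3] itself, with an approximate integration by parts in the spirit of [8]. Overlaps between different networks appear in the replica computation of [9]. The smallest local field of the disentangled state is used in [10] to study a learning rule. The later works [10–12] locate or test disentanglement numerically, and we know of no earlier proof of convergence. The free energy of a single network has recently been determined at every load [13]. Our proofs rely on none of these papers.

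Sec. 2 fixes the notation, Sec. 3 treats the free energy, Sec. 4 treats disentanglement, and Sec. 5 concludes. App. A contains the sum rule. Apps. B and C prove two supplements, concerning a parameter point simulated in [3] and the finite stochastic network.

## 2 Definitions

There are $L\ge2$ layers of $N$ neurons and $K\ge L$ patterns. Site $i$ carries the neurons $\sigma_i\in\{\pm1\}^L$ and the pattern entries $\xi_i\in\{\pm1\}^K$, which are independent and uniform. Let $J$ be the $L\times L$ matrix of ones. For $0\le\lambda<1/(L-1)$, the coupling between layers is
$$
g=(1+\lambda)I-\lambda J=\rho\,(I-J/L)+\kappa\,J/L,\qquad \rho=1+\lambda,\quad \kappa=1-(L-1)\lambda .
$$
Thus $0<g\le\rho I$. On $L\times K$ matrices we use the inner product $(M,M')=\operatorname{tr}(M^\top gM')$, its norm, and the corresponding operator norm. An $L\times L$ matrix is padded with zero columns when necessary.

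The Mattis magnetizations and the cost function, normalized as in [3, App. A], are
$$
m=\frac1N\sum_i\sigma_i\xi_i^\top,\qquad \mathcal H=-\frac N2\|m\|^2-H\sum_i h_i\cdot\sigma_i .
$$
Here $H\ge0$, and $h_i=h(\xi_i^1,\dots,\xi_i^L)$ for a fixed function $h$ with values in $\mathbb R^L$. At inverse temperature $\beta>0$, we write $Z$ for the partition function, $\langle\cdot\rangle$ for the Gibbs average, and $\mathcal A_N=N^{-1}\mathbb E\log Z$. The load is $\gamma=\lim K/N$.

A trial magnetization $M$ produces the local field $u=gM\xi+Hh\in\mathbb R^L$ at a site with entries $\xi$. Set
$$
\Phi(M)=\sum_{a=1}^L\mathbb E\log2\cosh(\beta u^a)-\frac\beta2\|M\|^2,\qquad F(M)=\mathbb E\big[\tanh(\beta u)\,\xi^\top\big],
$$
with $\tanh$ applied entrywise. Then
$$
\nabla\Phi(M)=\beta\,(F(M)-M). \tag{2.1}
$$
The function $\Phi$ and the equation $M=F(M)$ are Eqs. (3.2) and (3.5) of [3] at $\gamma=0$.

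## 3 Description of the stationary states

### 3.1 The low-load regime

**Theorem 1.** *Let $M$ be an $L\times L$ matrix.*

*(a) If RS holds, meaning $\mathbb E\langle\|m-M\|^2\rangle\to0$, then $\mathcal A_N\to\Phi(M)$ and $M=F(M)$.*

*(b) If $K=o(N)$ and $M=F(M)$, then $N^{-1}\log Z$, with the sum restricted to $\|m-M\|\le(K/N)^{1/4}$, tends to $\Phi(M)$ in probability.*

*(c) If $K$ is fixed, then $\mathcal A_N\to\max_{\mathbb R^{L\times K}}\Phi$.*

Part (a) is the low-load statement of [3]. Parts (b) and (c) do not assume RS, and (b) also covers metastable solutions.

*Proof.* Completing the square gives
$$
-\beta\mathcal H=\beta\sum_iu_i\cdot\sigma_i-\frac{\beta N}2\|M\|^2+Y,\qquad Y=\frac{\beta N}{2}\|m-M\|^2\ge0 .
$$
Without $Y$ the neurons are independent. Let $Z_0(M)$ and $\langle\cdot\rangle_0$ refer to that system, so that $\mathbb E\log Z_0(M)=N\Phi(M)$. By Jensen's inequality, $1\ge Z_0/Z=\langle e^{-Y}\rangle\ge e^{-\langle Y\rangle}$. Hence, for every $L\times K$ matrix $M$,
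$$
0\le\mathcal A_N-\Phi(M)\le\frac\beta2\,\mathbb E\langle\|m-M\|^2\rangle . \tag{3.1}
$$

(a) The limit follows from (3.1). The lower bound holds for every trial matrix, so $M$ maximizes $\Phi$ among $L\times L$ matrices. Then (2.1) gives $M=F(M)$.

(b) Under $\mathbb E\langle\cdot\rangle_0$, the matrices $\sigma_i\xi_i^\top$ are i.i.d. with mean $F(M)=M$. Therefore $\mathbb E\langle\|m-M\|^2\rangle_0\le\rho LK/N$. The restricted set thus has $\langle\cdot\rangle_0$-measure tending to one in probability, and $Y=o(N)$ on it.

(c) We have $Z\le\sum_MZ_0(M)$, where $M$ runs over the at most $(N+1)^{LK}$ values of $m$. The frequencies of the $2^K$ possible values of $\xi_i$ converge, so $N^{-1}\log Z_0(M)\to\Phi(M)$ in mean, uniformly over these $M$. This matches the lower bound in (3.1). ∎

### 3.2 The high-load regime

For each $\mu>L$, linearize the contribution of pattern $\mu$ with a vector $z_\mu\sim\mathcal N(0,g)$. The order parameters are the block $\hat m$ formed by the first $L$ columns of $m$, and the $L\times L$ replica overlaps
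$$
q_{1\ell}=\frac1N\sum_i\sigma_i^{(1)}\sigma_i^{(\ell)\top},\qquad p_{1\ell}=\frac1{K-L}\sum_{\mu>L}z_\mu^{(1)}z_\mu^{(\ell)\top},\qquad \ell=1,2 .
$$
Take $L\times L$ matrices $M,Q,P,B,C$, the last four symmetric, with $Q,P\ge0$ and $\mathcal G=g^{-1}-\beta C>0$.

The derivation in [3] assumes that the order parameters concentrate along the interpolation and that the patterns $\mu>L$ act only as noise. We make this precise as follows.

**(RS)** Uniformly in $t\in[0,1]$ along the interpolation (A.1), the tuple $(\hat m,q_{12},q_{11},p_{12},p_{11})$ tends in mean square to $(M,Q,Q+C,P,P+B)$, and $\mathbb E\langle\max_{\mu>L}|z_\mu|^2\rangle_t=o(N)$.

Let $x\sim\mathcal N(0,P)$ be independent of $\xi$. Let $\omega$ be the average over $\tau\in\{\pm1\}^L$ with weight $e^{\mathcal E(\tau)}$, where
$$
\mathcal E(\tau)=\big(\beta u+\sqrt{\beta\gamma}\,x\big)\cdot\tau+\frac{\beta\gamma}2\,\tau\cdot B\tau .
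$$

**Theorem 2.** *Let $\gamma>0$ and assume (RS). Then*
$$
\lim_N\mathcal A_N=\mathbb E\log\sum_\tau e^{\mathcal E(\tau)}-\frac\beta2\|M\|^2-\frac\gamma2\log\det(g\mathcal G)-\frac{\beta\gamma}2\operatorname{tr}[C(P+B)], \tag{3.2}
$$
*and the order parameters satisfy*
$$
\begin{gathered}
M=\mathbb E\,\omega(\tau)\xi^\top,\qquad Q=\mathbb E\,\omega(\tau)\omega(\tau)^\top,\qquad Q+C=\mathbb E\,\omega(\tau\tau^\top),\\
B=\mathcal G^{-1},\qquad P=\beta BQB .
\end{gathered}\tag{3.3}
$$

The proof is in App. A.

To compare with [3], suppose that $B$ and $C$ are diagonal and that $Q_{ab}=\sqrt{q^aq^b}$, as is imposed there. The sum over $\tau$ then factorizes, and (3.2) becomes Eq. (3.2) of [3] minus $\frac\gamma2(L\beta+\log\det g)$. Two corrections are therefore involved.

* This additive term must be dropped. At $\beta=0$ the printed expression equals $L\log2+\frac\gamma2\log\det g$, whereas $\mathcal A_N=L\log2$.
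* For $\lambda>0$ the matrices $B$ and $C$ cannot both be diagonal, because $B^{-1}+\beta C=g^{-1}$ is not diagonal.

Neither correction affects the free energy or the magnetizations at $\gamma=0$.

## 4 Disentanglement of spurious states

From now on $\gamma=0$ and $L\ge3$ is odd. Every layer receives the field $h^a=\operatorname{sign}S$, where $S=\xi^1+\dots+\xi^L$. Put
$$
r=\mathbb E|S|/L<1 .
$$
For example, $r=1/2$ for $L=3$ and $r=3/8$ for $L=5$. The input, in which every layer equals the mixture, has limiting magnetization $rJ$. The target has limiting magnetization $I$.

As in [3], a solution of $M=F(M)$ is *stable* if the Hessian of $-\Phi$ is positive definite there, and *unstable* if that Hessian has a negative eigenvalue. We test all $LK$ directions.

**Theorem 3.** *Let $k>0$ and $\eta\ge0$ satisfy*
$$
rk+\eta<\tfrac12<k+\eta, \tag{4.1}
$$
*and choose $\lambda,H$ so that $\beta\kappa=k\log\beta$ and $\beta H=\eta\log\beta$. For all large $\beta$, and every $K\geq L$:*

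*(i) The iterates of the input $rJ$ under $F$ converge to an unstable mixture solution, proportional to $J$.*

*(ii) There is a stable solution $M^*$, which tends entrywise to $I$ as $\beta\to\infty$.*

*(iii) For every $\varepsilon\in(0,1]$, the iterates of $(1-\varepsilon)rJ+\varepsilon I$ converge to $M^*$.*

*The threshold on $\beta$ is locally uniform in $(k,\eta)$.*

Since $r<1$, this gives a region with non-empty interior, also within the plane $H=0$. Parts (i) and (ii), for $L=3$ and $H=0$, are the second statement of [3]. The bias $\varepsilon>0$ in (iii) is needed because $F$ keeps identical layers identical.

### 4.1 Stability analysis by the smallest local field

By (2.1), the Hessian of $-\Phi$ is $\beta(\mathrm{id}-F')$, and $F'$ is self-adjoint. Differentiating $F$ gives
$$
(V,F'(M)V)=\beta\sum_a\mathbb E\big[\operatorname{sech}^2(\beta u^a)\,(gV\xi)_a^2\big]\ge0 . \tag{4.2}
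$$
A solution is therefore stable exactly when $\|F'(M)\|<1$, and unstable exactly when $\|F'(M)\|>1$. Since $\mathbb E|gV\xi|^2=\operatorname{tr}(V^\top g^2V)\le\rho\|V\|^2$, we obtain
$$
\|F'(M)\|\le\beta\rho\,\operatorname{sech}^2\Big(\beta\min_{a,\xi}|u^a|\Big). \tag{4.3}
$$
For small $H$, the smallest field is $\kappa+H$ at the target and only $r\kappa+H$ at the input. Condition (4.1) places the critical size $(\log\beta)/(2\beta)$ between these two values.

### 4.2 Reduction to two order parameters

Write $(d,s)$ for the matrix $d(I-J/L)+sJ/L$. The input is $(0,Lr)$, the target is $(1,1)$, and
$$
u^a=\rho d\,(\xi^a-S/L)+\kappa s\,S/L+H\operatorname{sign}S . \tag{4.4}
$$
By symmetry under simultaneous permutations of the layers and the first $L$ patterns, $F$ preserves this plane. It sends $(d,s)$ to
$$
d'=\mathbb E[(\xi^1-\xi^2)\tanh\beta u^1]\le1,\qquad s'=\mathbb E[S\tanh\beta u^1]\le Lr .
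$$

**Lemma.** *Put $s_0=L2^{-L}$ and $w=r\kappa+H$. On $[0,1]\times[0,Lr]$,*
$$
s'\ge2s_0\tanh\big(\beta(\kappa s+H)\big),\qquad d'\ge r\operatorname{sech}^2(\beta w)\tanh(2\beta\rho d). \tag{4.5}
$$

*Proof.* Condition on a value $S>0$. Then $\xi^1=1$ with probability $p=(1+S/L)/2\ge\frac12$. Drop the last two terms of (4.4), which are nonnegative, and put $y=2\beta\rho d$. By concavity of $\tanh$ on $[0,\infty)$,
$$
\mathbb E[\tanh\beta u^1\mid S]\ge p\tanh((1-p)y)-(1-p)\tanh(py)\ge0 .
$$
The case $S<0$ is symmetric, so every value of $S$ contributes nonnegatively to $s'$. The values $S=\pm L$ alone give the first bound.

Only sites with $\xi^1=-\xi^2$ contribute to $d'$. There $S$ equals $S'=\xi^3+\dots+\xi^L$, and $u^1=\rho d\,\xi^1+W$ with $W=(\kappa s-\rho d)S'/L+H\operatorname{sign}S'$. Hence
$$
d'=\tfrac12\mathbb E\big[\tanh\beta(\rho d+W)+\tanh\beta(\rho d-W)\big]=\mathbb E\,\frac{\sinh y}{\cosh y+\cosh2\beta W}. \tag{4.6}
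$$
The event $|S'|=1$ has probability $2r$, because $r=\mathbb E[\xi^1\operatorname{sign}S]=\mathbb P(\xi^2+S'=0)$. On this event $|W|\le\max(w,\rho d/L)$, so $\cosh2\beta W\le\cosh(2\beta w)\cosh y$. Keeping only this event gives the second bound. ∎

### 4.3 Proof of Theorem 3

Put $\theta=2(rk+\eta)<1$ and $d_*=r\beta^{-\theta}/2$. Throughout, $\beta$ is large, and all estimates are locally uniform in $(k,\eta)$.

*Escape from the mixture.* We have $\operatorname{sech}^2(\beta w)\ge\beta^{-\theta}$, so (4.5) gives $d'\ge2d_*\tanh(2\beta d)$. Both $\beta d_*$ and $\beta\kappa$ diverge. Concavity of $\tanh$ and (4.5) therefore yield
$$
d'\ge\tfrac32\min(d,d_*),\qquad s\ge s_0\ \Rightarrow\ s'\ge s_0 . \tag{4.7}
$$
On the invariant line $d=0$, the map $s\mapsto s'$ is increasing and preserves $[s_0,Lr]$. The iterates of the input thus decrease to a solution $(0,\bar s)$. At this point $\partial_dd'\ge3/2$. The $d$ and $s$ axes are orthogonal, so $\|F'\|\ge3/2$, which proves (i).

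By (4.7), every orbit in (iii) enters the invariant rectangle $\mathcal R=[d_*,1]\times[s_0,Lr]$.

*Capture by the target.* On $\mathcal R$ we have
$$
\xi^au^a\ge\kappa s+H\qquad\text{for all }a\text{ and }\xi. \tag{4.8}
$$
If $|S|=L$, this is an equality by (4.4). Otherwise $\xi^a(\xi^a-S/L)\ge2/L$. The first term of (4.4) then contributes at least $2d_*/L$, which dominates $\kappa s+H=O(\beta^{-1}\log\beta)$.

By (4.8), $\tanh\beta u^a\to\xi^a$ uniformly on $\mathcal R$, and so $F\to I$ uniformly there. Choose $s_1\in(s_0,1)$ with $s_1k+\eta>1/2$. Then $F$ maps $\mathcal R$ into $\mathcal R_1=\mathcal R\cap\{s\ge s_1\}$. On $\mathcal R_1$, (4.3) and (4.8) give
$$
\|F'\|\le4\rho\,\beta^{\,1-2(s_1k+\eta)}<1 .
$$
Thus $F$ is a contraction of the rectangle $\mathcal R_1$. Its fixed point $M^*$ attracts all of $\mathcal R$ and tends to $I$. It is stable because (4.3) bounds $F'$ in every direction. This proves (ii) and (iii). ∎

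*Remark.* Both edges of (4.1) are sharp. If $rk+\eta>1/2$, then $\bar s\to Lr$, and (4.3) makes the mixture stable. If $k+\eta<1/2$, take $V=(e_1-e_2)\mathbf 1^\top$ in (4.2), with $\mathbf 1\in\mathbb R^L$, and keep only $|S|=L$. This gives $\|F'(d,s)\|\ge2s_0\beta\rho\operatorname{sech}^2(\beta(\kappa s+H))$, which diverges whenever $s\to1$.

For $L=3$, the derivative of (4.6) at $d=0$ equals the bound (4.3). So at any temperature the mixture $(0,\bar s)$ is unstable exactly when
$$
\beta(1+\lambda)>\cosh^2\big(\beta(\kappa\bar s/3+H)\big).
$$

### 4.4 Checking disentanglement at moderate noise and finite size

The same escape and capture steps apply at the parameters simulated in [3, Fig. 6].

**Proposition 4.** *For $L=3$, $\beta=2$ and $\lambda=H=1/5$, there is a stable solution $M^*$ with diagonal entries above $0.95$, and (i) and (iii) hold.*

In a finite network, thermal fluctuations can supply the bias in (iii). Consider the parallel dynamics of [3]: at each step every neuron $\sigma_i^a$ is redrawn independently, with mean $\tanh(\beta(gm\xi_i+Hh_i)^a)$. Let $m(n)$ be the magnetization after $n$ steps.

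**Proposition 5.** *Fix $K$ and parameters as in Theorem 3 or Proposition 4. Start every layer exactly at the mixture. There is $p_0>0$ such that, for every $\varepsilon>0$ and suitable times $n_N=O(\log N)$,*
$$
\liminf_{N\to\infty}\mathbb P\big(\|m(n_N)-M^*\|<\varepsilon\big)\ge p_0 .
$$

These propositions are proved in Apps. B and C.

## 5 Conclusions

The stationary description of [3] comes from completing a square at low load and a product of overlaps at high load. Disentanglement comes from a gap between two local fields, $r\kappa+H$ at the mixture and $\kappa+H$ at the target. Noise of intermediate strength destabilizes the first state and preserves the second.

We have not proved that RS holds at positive load. Nor have we proved the success rates close to one seen in the simulations of [3], since Proposition 5 gives only a positive lower bound.

## A RS solution by a matrix sum rule

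In this appendix $\gamma$ stands for $(K-L)/N$, sums over $\mu$ run over $\mu>L$, and $X:X'=\sum_{a,b}X_{ab}X'_{ab}$. Take independent quenched vectors $x_i\sim\mathcal N(0,P)$ and $y_\mu\sim\mathcal N(0,Q)$. Define $\varphi(t)=N^{-1}\mathbb E\log\sum_\sigma\mathbb E_z\,e^{E_t}$, where
$$
\begin{aligned}
E_t={}&\beta\sum_iu_i\cdot\sigma_i-\frac{\beta N}2\|M\|^2+\frac{t\beta N}2\|\hat m-M\|^2+\sqrt{\frac{t\beta}N}\sum_{i,\mu}\xi_i^\mu\,\sigma_i\cdot z_\mu\\
&+\sqrt{(1-t)\beta}\,\Big(\sqrt\gamma\sum_ix_i\cdot\sigma_i+\sum_\mu y_\mu\cdot z_\mu\Big)\\
&+\frac{(1-t)\beta}2\Big(\gamma\sum_i\sigma_i\cdot B\sigma_i+\sum_\mu z_\mu\cdot Cz_\mu\Big).
\end{aligned}\tag{A.1}
$$
The $z$ integrals converge because $g^{-1}-(1-t)\beta C=tg^{-1}+(1-t)\mathcal G>0$. Integrating out $z$ at $t=1$ gives $\varphi(1)=\mathcal A_N$.

*The endpoint $t=0$.* All the vectors $\sigma_i$ and $z_\mu$ are independent. Each $\sigma_i$ has law $\omega$. Each $z_\mu$ is Gaussian with mean $\sqrt\beta\,\mathcal G^{-1}y_\mu$ and covariance $\mathcal G^{-1}$. Taking expectations in (RS) at $t=0$ therefore gives exactly (3.3). Moreover,
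$$
\varphi(0)=\mathbb E\log\sum_\tau e^{\mathcal E(\tau)}-\frac\beta2\|M\|^2-\frac\gamma2\log\det(g\mathcal G)+\frac{\beta\gamma}2\,Q:B . \tag{A.2}
$$

*The derivative.* Integrate by parts in $\xi_i^\mu$, $x_i$ and $y_\mu$, and call $\epsilon_N$ the error made by treating $\xi_i^\mu$ as Gaussian. Then
$$
\varphi'(t)=\frac\beta2\,\mathbb E\big\langle\|\hat m-M\|^2+\gamma\Delta\big\rangle_t+\epsilon_N,
$$
where
$$
\begin{aligned}
\Delta&=q_{11}:p_{11}-q_{12}:p_{12}-P:(q_{11}-q_{12})-Q:(p_{11}-p_{12})-B:q_{11}-C:p_{11}\\
&=(q_{11}-Q-C):(p_{11}-P-B)-(q_{12}-Q):(p_{12}-P)-Q:B-C:(P+B).
\end{aligned}
$$
Under (RS), only the last two terms survive, provided $\epsilon_N\to0$. Integrating over $t$ and adding (A.2) gives (3.2).

*The error.* Fix $i,\mu$ and put $X=\sqrt{t\beta/N}\,\sigma_i\cdot z_\mu$. Replace $\xi_i^\mu$ by $v\in[-1,1]$, write $\langle\cdot\rangle^v$ for the resulting Gibbs average, and set $f(v)=\langle X\rangle^v$. For a uniform sign $\xi$,
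$$
\mathbb Ef'(\xi)-\mathbb E[\xi f(\xi)]=\frac12\int_{-1}^1vf''(v)\,dv .
$$
As a third cumulant, $f''(v)$ is bounded in absolute value by $8\langle|X|^3\rangle^v$. Raising $v$ raises the average of any increasing function of $X$. Treating the positive and negative parts of $X$ separately gives
$$
\langle|X|^3\rangle^v\le\langle|X|^3\rangle^{v=1}+\langle|X|^3\rangle^{v=-1}.
$$
Each pair $(i,\mu)$ enters $\varphi'$ with the factor $1/(2tN)$. Hence
$$
|\epsilon_N|\le4\Big(\frac{\beta L}N\Big)^{3/2}\sum_\mu\mathbb E\langle|z_\mu|^3\rangle_t\le4(\beta L)^{3/2}\gamma\;\mathbb E\Big\langle\operatorname{tr}(p_{11})\,\frac{\max_\mu|z_\mu|}{\sqrt N}\Big\rangle_t .
$$
By Cauchy–Schwarz and (RS), this tends to zero uniformly in $t$. ∎

## B Explicit estimates for $L=3$

We prove Proposition 4. The quantity $\xi^1\tanh\beta u^1$ takes the three values
$$
t_1=\tanh(1.2s+0.4),\quad t_2=\tanh(1.6d+0.4s+0.4),\quad t_3=\tanh(3.2d-0.4s-0.4),
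$$
and
$$
d'=\tfrac12(t_2+t_3),\qquad s'=\tfrac14(3t_1+2t_2-t_3),\qquad F_{11}=\tfrac14(t_1+2t_2+t_3).
$$
By the Lemma, $[0,1]\times[0,3/2]$ is invariant.

*Escape.* In (4.6) we now have $\beta|W|\le1$, so
$$
d'\ge\psi(d)=\frac{\sinh4.8d}{\cosh4.8d+\cosh2}.
$$
For $d>0$, the sign of $\psi''$ is that of $\cosh^22-2-\cosh2\cosh4.8d$. Thus the increasing function $\psi$ is first convex and then concave. Since $\psi'(0)>1.007$ and $\psi(0.8)>0.85$, we get $d'\ge1.007\min(d,d_*)$ with $d_*=0.8$. Part (i) follows as before, and every orbit with $d>0$ enters $\mathcal R=[0.8,1]\times[0,3/2]$.

*Capture.* On $\mathcal R$ we have $s'\ge\frac34\tanh(1.2s+0.4)+0.216$. This gives $s\ge0.5$ after one step and $s\ge0.75$ from the second step on. On the invariant rectangle $[0.8,1]\times[0.75,1.5]$, the arguments of $t_1,t_2,t_3$ are at least $1.3$, $1.98$ and $1.56$. By (4.3),
$$
\|F'\|\le2.4\operatorname{sech}^2(1.3)<0.62 .
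$$
This gives the stable solution $M^*$ and (iii).

The same bounds give $d\ge0.93$ and $s\ge0.87$ at $M^*$. The three arguments are then at least $1.44$, $2.23$ and $1.97$, so $M^*_{11}>0.952$. ∎

## C Details on the stochastic dynamics

We prove Proposition 5. The constant $c$ may change from line to line, but it depends neither on $N$ nor on the number $T$ chosen below.

*The leading direction.* At $d=0$ all layers feel the same field $u^1$. There $F'V=\beta gVD$, with $D=\mathbb E[\xi\xi^\top\operatorname{sech}^2\beta u^1]$. The diagonal of $D$ is constant. Its off-diagonal entries vanish outside the first $L\times L$ block, and inside that block they equal
$$
\frac{\operatorname{Cov}(S^2,\operatorname{sech}^2\beta u^1)}{L(L-1)}\le0 .
$$
Hence $V_0=I-J/L$ is a leading eigenvector, and $\|F'(0,s)\|=\partial_dd'(0,s)$. Since $F$ is smooth and $d'\ge d$ for $d\le d_*$, it follows that
$$
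\|F'(M)\|\le(1+cd)\,d'/d\qquad\text{if }0<d\le d_*\text{ and }\|M-(d,s)\|\le d. \tag{C.1}
$$

*The noise.* With probability at least $1/2$, each possible value of $\xi_i$ has frequency within $cN^{-1/2}$ of $2^{-K}$. Condition on such patterns. Then $m(n+1)=F(m(n))+\zeta_n$, where $\mathbb E[\|\zeta_n\|\mid\text{past}]\le cN^{-1/2}$.

The matrix $\sqrt N\,(m(1)-F(rJ))$ has bounded mean. After centering, it converges to a nondegenerate Gaussian by the central limit theorem. Fix $T$ and put $M_1=F(rJ)+TN^{-1/2}V_0$. For large $N$, the event $\|m(1)-M_1\|\le N^{-1/2}$ therefore has probability at least some $p_T>0$. Condition on this event too.

*Following the orbit.* Let $M_n=(d_n,s_n)$ be the orbit of $M_1$ under $F$. The sequence $d_n$ grows geometrically until the time $n_*=O(\log N)$ at which $M_n$ enters $\mathcal R$. Thus
$$
\sum_{n\le n_*}d_n\le c,\qquad \sum_{n\le n_*}1/d_n\le c\sqrt N/T .
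$$
Put $e_n=\|m(n)-M_n\|/d_n$, so that $e_1\le1/T$. As long as $n<n_*$ and $e_n\le1$, (C.1) gives
$$
e_{n+1}\le(1+cd_n)\,e_n+\|\zeta_n\|/d_{n+1}.
$$
By Markov's inequality, $\sum_{1\le n<n_*}\|\zeta_n\|/d_{n+1}\le c/T$ with probability at least $1/2$. On this event, and for $T$ large, induction gives $e_n\le c/T$ for all $n\le n_*$.

The basin of $M^*$ is open and contains the compact set $\mathcal R$. For $T$ large, $m(n_*)$ therefore lies in a fixed compact subset of the basin, on which $F^n\to M^*$ uniformly. A bounded number of further steps, whose total noise is $o(1)$ in probability, brings $m$ within $\varepsilon$ of $M^*$. We may take $p_0=p_T/4$. ∎
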